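# The Price of Jung's Bound: Statistical-Query and Low-Degree Complexity of Reconstruction from Noisy Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A point in $\mathbb{R}^d$ is observed through $T$ Gaussian linear measurements, each with adversarial error at most one. Let $Z=\sqrt{2\log(T/d)}$. When $d\ll T\le e^{o(d)}$, Jung's theorem gives the minimax error $(\sqrt2+o(1))/Z$, while one linear program gives $(2+o(1))/Z$. The difference is worth a squaring of $T/d$. We determine the cost of improving on the linear program in the statistical-query model. For small fixed $\epsilon$ and $d^{C/\epsilon}\le T\le \exp(d^{o(1)})$, error $(2+\epsilon)/Z$ takes polynomially many oracle calls, whereas error $(2-\epsilon)/Z$ takes

$$\exp\big(e^{-\Theta(1/\epsilon)}\,d\big).$$

The upper bound is an explicit algorithm with running time of the same form. Throughout $d\ll T\le e^{o(d)}$, polynomial estimators of degree $o(d)$ also cannot improve the constant 2. The lower bounds hide a segment of almost maximal length in the feasible set. They concern these two computational models only. Finally, for every fixed $\epsilon$, an oblivious block design attains error $(\sqrt2+\epsilon)/Z$ in polynomial time over the same range of $T$.

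## 1 Introduction

A reconstructor is given vectors $g_1,\dots,g_T\in\mathbb{R}^d$ and answers $y_1,\dots,y_T$ satisfying

$$|y_i-\langle g_i,x^\star\rangle|\le 1. \tag{1}$$

It must estimate $x^\star$ in Euclidean norm. We call $G=(g_i)$ the design and use vectors of length about $\sqrt d$. Multiplying our errors by $\delta\sqrt d$ converts them to the game with unit queries and noise $\delta$.

Filmus et al. (2026) introduced that game and identified its limiting error with Jung's constant. Dewasurendra (2026) determined the oblivious error for exponential budgets and noted that the optimal estimator is information-theoretic. Both papers bound the diameter of the set of points consistent with (1) and then output its Chebyshev center. Any feasible point has error at most the diameter. The center gains a further factor $\sqrt2$.

We ask whether this gain can be computed efficiently for a random design. Throughout,

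$$d\to\infty,\qquad \lambda=T/d\to\infty,\qquad \log T=o(d),\qquad Z=\sqrt{2\log\lambda}. \tag{2}$$

Errors have order $1/Z$, so constant factors are expensive. An estimator that loses a factor $\sqrt2$ needs $d\lambda^2$ measurements to match one that uses $d\lambda$.

**Our results.** A Gaussian design has independent rows $g_i\sim N(0,I_d)$. We first identify the two benchmarks.

**Theorem 1 (Radius and diameter).** *Assume (2). Every design with rows of length at most $\sqrt d$ has minimax error at least $(\sqrt2-o(1))/Z$. With probability tending to one, a Gaussian design has minimax error $(\sqrt2+o(1))/Z$, and for all legal answers every feasible point has error at most $(2+o(1))/Z$.*

The main result concerns statistical-query algorithms. These access the distribution of one Gaussian measurement and its answer through expectations, known to the accuracy of $T$ samples. Let $N(r)$ be the number of oracle calls needed for error $r/Z$ when $\|x^\star\|\le d$. Section 2 gives the full definitions.

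**Theorem 2 (Cost of beating the diameter).** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. Fix $\epsilon\in(0,\epsilon_0]$, and suppose that $T\ge d^{C/\epsilon}$ and $\log T=d^{o(1)}$. For all large $d$,*

$$\exp\big(e^{-C/\epsilon}d\big)\le N(2-\epsilon)\le \exp\big(e^{-c/\epsilon}d\big).$$

*Moreover, $N(2+\epsilon)\le Cd^5/\epsilon^2$ and $N(\sqrt2+\epsilon)\le (C/\epsilon)^d$. Each upper bound is attained with a number of arithmetic operations polynomial in that bound.*

The complexity therefore jumps from polynomial to exponential exactly at the diameter. In particular, $e^{o(d)}$ oracle calls recover no fixed fraction of Jung's gain.

The same threshold holds for polynomial estimators in the whole range (2). Their local risk is the worst root-mean-square error under the promise that the origin is feasible and $\|x^\star\|\le2/Z$. This is essentially the situation after one linear program has been solved.

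**Theorem 3 (Low-degree barrier).** *Assume (2), let the design be Gaussian, fix $\epsilon\in(0,1/10]$, and put $D=\lfloor e^{-801/\epsilon}d\rfloor$.*

*(a) Every estimator of degree at most $D$ has local risk at least $(2-\epsilon-o(1))/Z$. The zero estimator has local risk at most $2/Z$. An unrestricted estimator has local risk at most $(\sqrt2+o(1))/Z$.*

*(b) There are laws $\mathbb P,\mathbb Q$ of $(G,y)$, indistinguishable at degree $D$, with the following property. Suppose an arbitrary estimator has error at most $(2-2\epsilon)/Z$ with probability at least $2/3$ against every adversary. One further linear program then gives a test that accepts with probability at least $2/3-o(1)$ under $\mathbb P$ and with probability $o(1)$ under $\mathbb Q$.*

For example, fix $a>0$ and consider error $(a\log d)^{-1/2}$. It is attainable with $d^{1+a+o(1)}$ Gaussian measurements. Linear programming attains it with $d^{1+2a+o(1)}$, which is also the low-degree threshold of Theorem 3.

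The barrier disappears if the reconstructor may choose the design, even without adaptivity.

**Theorem 4 (Efficient oblivious designs).** *Assume (2) and fix $\epsilon>0$. For all large $d$ there are a design of at most $T$ rows of length at most $\sqrt d$ and an estimator with worst-case error at most $(\sqrt2+\epsilon)/Z$. Both are computable deterministically in time $T^{O_\epsilon(1)}$.*

Table 1: Leading error constants, under the assumptions of the cited theorems.

| Design | Computation | Error times $Z$ | Theorem |
|---|---|---|---|
| Gaussian | unrestricted | $\sqrt2$ | 1 |
| Gaussian | $e^{\beta d}$ oracle calls, small fixed $\beta$ | $2-\Theta(1/\log(1/\beta))$ | 2 |
| Gaussian | degree $o(d)$, local risk | $2$ | 3 |
| Block | polynomial time | at most $\sqrt2+\epsilon$ | 4 |

**Proof idea.** The adversary chooses a random unit vector $u$ and keeps the segment from $0$ to $(2-\epsilon)u/Z$ feasible. This forces the sign of an answer only when $|\langle g_i,u\rangle|$ is large. The remaining signs can cancel the low-order moments that would reveal $u$. Answers near $\pm1$ leave little room for cancellation, so the adversary uses them rarely. At the critical scale, about $\epsilon^2\log T$ cancelled moments must suppress a signal of size $T^{O(\epsilon)}$. They do so in every direction whose correlation with $u$ is below $e^{-C/\epsilon}$.

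The algorithm works at this same scale. It guesses a vector with correlation $e^{-c/\epsilon}$ and amplifies the correlation to order $\epsilon$, using a polynomial of degree $O(\epsilon^2\log T)$ on the extreme answers.

## 2 Model and geometric reduction

The adversary sees $G$ and then chooses $x^\star$ and $y$, possibly at random. Let $\Phi(G,y)$ be the set of points satisfying (1). The minimax error of $G$ is the supremum over $y$ of the circumradius of $\Phi(G,y)$. We count linear programming and smallest enclosing balls of finite sets as polynomial-time operations.

We write $\gamma$ for standard Gaussian measure, $z$ for a standard normal variable, and $h_i$ for the orthonormal Hermite polynomials. Standard facts (A1)–(A6) are stated in Appendix A.

**Statistical queries.** A law of $(g,y)$ is admissible for $x^\star$ if $g\sim N(0,I_d)$ and (1) holds almost surely. Given a function $\phi(g,y)\in[0,1]$ with mean $\mu$, the oracle $\mathrm{VSTAT}(T)$ of Feldman et al. (2017) returns any number within

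$$\tau(\mu)=\max\big\{1/T,\ \sqrt{\mu(1-\mu)/T}\big\}$$

of $\mu$. The quantity $N(r)$ is the least number of calls with which a randomized algorithm attains error at most $r/Z$ with probability at least $2/3$. The guarantee must hold for every $\|x^\star\|\le d$, every admissible law, and every valid oracle.

**Low degree.** A function of $(G,y)$ has degree at most $D$ if, for each fixed $y$, its coordinates are polynomials of degree at most $D$ in $G$. Its dependence on $y$ is unrestricted. The local risk of $A$ is the supremum of $(\mathbb E\|A(G,y)-x^\star\|^2)^{1/2}$ over adversaries that obey $\|y\|_\infty\le1$ and $\|x^\star\|\le2/Z$. Two laws are indistinguishable at degree $D$ if

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}$$

uniformly over real functions $f$ of degree at most $D$.

**Lemma 5 (Gaussian inradius).** *If $d\to\infty$ and $n/d\to\infty$, then $n$ independent standard Gaussian vectors satisfy, with probability tending to one,*

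$$\min_{\|u\|=1}\max_{i\le n}\langle g_i,u\rangle\ge(1-o(1))\sqrt{2\log(n/d)}.$$

*Proof.* Fix $\eta\in(0,1)$. A halfspace at distance $(1-\eta)\sqrt{2\log(n/d)}$ from the origin has measure $(n/d)^{-(1-\eta)^2+o(1)}$. By (A1), the sample meets all such halfspaces with probability tending to one. □

*Proof of Theorem 1.* Two feasible points satisfy $|\langle g_i,x-x'\rangle|\le2$ for every $i$. Lemma 5 bounds their distance by $(2+o(1))/Z$, and Jung's theorem gives the radius bound.

For the lower bound, fix a design with rows of length at most $\sqrt d$, an integer $k\ge2$, and $\eta\in(0,1)$. Draw $x_1,\dots,x_k$ independently from $N(0,2I_d/(Z^2d))$. Each $\langle g_i,x_a-x_b\rangle$ has variance at most $4/Z^2$. By (A2) and (A5), all these numbers lie in $[-2,2]$ with probability at least

$$\big(1-1/(\lambda Z)\big)^{Tk^2}=e^{-o(d)}.$$

A chi-squared tail bound shows that

$$\frac1k\sum_a\|x_a-\bar x\|^2\ge(1-\eta)(1-1/k)\frac{2}{Z^2}$$

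fails with probability $e^{-\Omega(d)}$. Some configuration therefore has both properties. Midpoint answers make all its points feasible, and its squared circumradius is at least the displayed variance. Let $\eta\downarrow0$ and $k\to\infty$.

The bound also applies to Gaussian designs, since under (2) all their rows have length $(1+o(1))\sqrt d$ with high probability. □

We will twice use an elementary inequality. If $\|x-c\|<\|x\|$, then

$$\Big\langle x,\frac{c}{\|c\|}\Big\rangle=\frac{\|x\|^2-\|x-c\|^2+\|c\|^2}{2\|c\|}\ge\sqrt{\|x\|^2-\|x-c\|^2}. \tag{3}$$

## 3 A hidden segment

Both lower bounds use one construction. Its first ingredient cancels the moments of a forced tail.

**Lemma 6 (Tail cancellation).** *Let $4\le t\le b$. There is a function $f$ that is orthogonal in $L_2(\gamma)$ to every polynomial of degree at most $t^2/8$ and satisfies*

$$|f(z)|\le\tfrac12\ \text{ for }|z|\le t,\qquad f(z)=\operatorname{sign}z\ \text{ for }t<|z|\le b,\qquad f(z)=0\ \text{ for }|z|>b.$$

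*Proof.* Let $p$ have degree $k\le t^2/8$. Hölder's inequality gives $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$, so (A3) implies $\|p\|_2\le3^k\|p\|_1$. Hence

$$\mathbb E[|p|;|z|>t]\le e^{-t^2/4}3^k\|p\|_1\le\tfrac13\|p\|_1.$$

The functional $p\mapsto-\mathbb E[p\operatorname{sign}z;\,t<|z|\le b]$ thus has norm at most $1/2$ on this polynomial subspace of $L_1([-t,t],\gamma)$. By Hahn–Banach, a function bounded by $1/2$ represents it. Use that function as $f$ on $[-t,t]$. □

For a pair $(\zeta,y)$ with $y$ finitely valued, let $\ell(\cdot,y)$ be the density of $\zeta$ given $y$ with respect to $\gamma$. Expand $\ell(z,y)=\sum_i\alpha_i(y)h_i(z)$ and define

$$K(\rho)=\sum_{i\ge0}\mathbb E[\alpha_i(y)^2]\,\rho^i .$$

The coefficients are nonnegative, and $K(0)=1$.

**Proposition 7 (Hidden segment).** *Fix $\epsilon\in(0,1/10]$ and let $n\to\infty$. Put*

$$W=\sqrt{2\log n},\qquad \sigma=(2-\epsilon)/W,\qquad \rho_0=e^{-400/\epsilon}.$$

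*There is a pair $(\zeta,y)$, with $y$ finitely valued, such that:*

1. *$\zeta$ is a standard normal variable conditioned on $|\zeta|\le W$;*
2. *$|y|\le1$ and $|y-\sigma\zeta|\le1$;*
3. *$K(1)\le4n$, and $K(\rho)\le1+\vartheta\rho^2$ on $[0,\rho_0]$ with $\vartheta=o(1/n)$.*

*Proof.* Let $\theta_j=2^j\epsilon$ for $0\le j\le J$, where $1/20<\theta_J\le1/10$. Put

$$t_j=\theta_jW/2,\qquad W_j=(2-\theta_j)/\sigma.$$

Then $W_0=W$. Also $W_j\ge(1-\theta_j/2)W$, so $\Pr(|z|>W_j)\le n^{-1+\theta_j}$.

For $j<J$, define

$$A_j=\{W_{j+1}<|z|\le W_j\},\qquad q_j=n^{-1+6\theta_j}.$$

Thus $\gamma(A_j)\le n^{-1+2\theta_j}$. Set $A_J=\varnothing$ and $q_J=1-\sum_{j<J}q_j=1-o(1)$. Let $f_j$ be given by Lemma 6 with $t=t_j$ and $b=W_J$. Finally, let

$$a_j=\frac{\mathbb E[|z|;A_j]}{\mathbb E[|z|;|z|\le1]}\le4W\gamma(A_j)=o(q_j).$$

For $s=\pm1$, define

$$2\psi_{j,s}(z)=q_j\mathbf 1_{|z|\le W_J}+\mathbf 1_{A_j}(z)+s\Big(q_jf_j(z)+\operatorname{sign}z\,\big(\mathbf 1_{A_j}(z)-a_j\mathbf 1_{|z|\le1}\big)\Big).$$

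For large $n$ these functions take values in $[0,1]$, and they sum to $\mathbf 1_{|z|\le W}$. Draw $\zeta$ as in item 1. Choose $(j,s)$ with probability $\psi_{j,s}(\zeta)$ and answer $y=s(1-\theta_j)$.

On the support of $\psi_{j,s}$ we have $-t_j\le sz\le W_j$. Hence $-\theta_j\le s\sigma\zeta\le2-\theta_j$, which proves item 2.

The conditional density is $\psi_{j,s}/\mathbb E\psi_{j,s}$, and $\mathbb E\psi_{j,s}\ge q_j/4\ge1/(4n)$. Therefore $K(1)\le\sup\ell\le4n$. The choice of $a_j$ gives $\mathbb E[z\psi_{j,s}]=0$, so $K$ has no linear term. It remains to show that $K(\rho_0)-1=o(1/n)$, since we can then take $\vartheta=(K(\rho_0)-1)/\rho_0^2$.

Write $2\psi_{j,s}=q_j+sq_jf_j+R_{j,s}$. Then

$$|R_{j,s}|\le2\cdot\mathbf 1_{A_j}+a_j+q_j\mathbf 1_{|z|>W_J}.$$

Orthogonality of $f_j$ and hypercontractivity (A3) give

$$K(\rho_0)-1\le C\sum_{j,s}\Big(q_j\rho_0^{t_j^2/8}+\frac{\|R_{j,s}\|_{1+\rho_0}^2}{q_j}\Big).$$

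Since $t_j^2/8=\theta_j^2\log n/16$ and $\theta_j\ge\epsilon$, we have $\rho_0^{t_j^2/8}\le n^{-25\theta_j}$. The first term is thus at most $n^{-1-19\epsilon}$ for $j<J$, and at most $n^{-5/4}$ for $j=J$.

Up to constants, the three parts of $R_{j,s}$ contribute at most

$$n^{-1-2\theta_j+2\rho_0},\qquad W^2n^{-1-2\theta_j},\qquad n^{-3/2}$$

to the second term. Each is $o(1/n)$ because $\rho_0\le\epsilon/2$. The number of terms does not depend on $n$. □

Let $\mathbb Q_0$ be the law in which $g\sim N(0,I_d)$ and $y$ is independent of $g$, with the marginal from Proposition 7. For a unit vector $u$, put $\ell_u(g,y)=\ell(\langle g,u\rangle,y)$. Under $\ell_u\mathbb Q_0$, both $0$ and $\sigma u$ satisfy (1). The identity $\mathbb E[h_i(\langle g,u\rangle)h_j(\langle g,u'\rangle)]=\mathbf 1_{i=j}\langle u,u'\rangle^i$ yields

$$\mathbb E_{\mathbb Q_0}[(\ell_u-1)(\ell_{u'}-1)]=K(\langle u,u'\rangle)-1. \tag{4}$$

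## 4 The lower bounds

In this section $u,u'$ are independent uniform unit vectors and $\rho=\langle u,u'\rangle$.

*Proof of the lower bound in Theorem 2.* Apply Proposition 7 with $n=T$, and let $\omega=\Pr(|z|>W)\le1/(TW)$. Define a law $\mathcal D_u$ as follows. With probability $1-\omega$, sample from $\ell_u\mathbb Q_0$. Otherwise, draw $g$ conditioned on $|\langle g,u\rangle|>W$ and answer $\sigma\langle g,u\rangle$. This law is admissible for $\sigma u$.

Fix a query $\phi$. Let $\mu_0=\mathbb E_{\mathbb Q_0}\phi$ and $V=\mu_0(1-\mu_0)$. The answer $\mu_0$ is valid whenever the true mean $\mu$ is within $\tau(\mu_0)/2$ of it. This is immediate if $V\le1/T$. Otherwise $\tau(\mu_0)\le V$, so $\mu(1-\mu)\ge V/2$ and $\tau(\mu)\ge\tau(\mu_0)/\sqrt2$.

Since $\omega\le1/(4T)$, the answer $\mu_0$ is therefore valid for all $u$ outside

$$S=\big\{u:\ |\mathbb E_{\mathbb Q_0}[(\ell_u-1)\phi]|>\tau(\mu_0)/4\big\}.$$

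Suppose $S$ has measure $\pi>0$. Average the functions $\pm(\ell_u-1)$ over $S$, with signs making their correlations with $\phi$ positive. Cauchy–Schwarz, the bound $\operatorname{Var}_{\mathbb Q_0}\phi\le V$, and (4) give the first inequality in

$$\frac1{16T}\le\mathbb E\big[|K(\rho)-1|\ \big|\ u,u'\in S\big]\le o(1/T)+\frac{8T}{\pi}e^{-\rho_0^2d/2}.$$

The second uses item 3 and (A4). Thus $\pi=O(T^2e^{-\rho_0^2d/2})$.

Consider an algorithm making at most $e^{\rho_0^2d/4}$ calls, and let the oracle answer $\mu_0$ whenever this is valid. Fix the random seed. For all but an $o(1)$ fraction of $u$, the run coincides with the run under $\mathbb Q_0$. The output of that run does not depend on $u$, so its distance from $\sigma u$ is at least $(1-o(1))\sigma$ with probability $1-o(1)$. Averaging over seeds gives one $u$ with the same conclusion.

Now use this construction with $\epsilon/4$ in place of $\epsilon$. The assumption $T\ge d^{C/\epsilon}$ gives $Z/W\ge1-\epsilon/C$, so the error exceeds $(2-\epsilon)/Z$. □

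For Theorem 3, apply Proposition 7 with $n=\lambda$, so that $W=Z$. Let $\mathbb Q=\mathbb Q_0^{\otimes T}$ and $L_u=\prod_i\ell_u(g_i,y_i)$. Let $\mathbb P$ be obtained by drawing $u$ and then sampling from $L_u\mathbb Q$. Write $\Pi$ for orthogonal projection in $L_2(\mathbb Q)$ onto degree at most $D$.

**Lemma 8 (Vanishing low-degree signal).** *Both $\|\Pi\,\mathbb E_uL_u-1\|_2$ and $\|\Pi\,\mathbb E_u[uL_u]\|_2$ tend to zero.*

*Proof.* The Hermite expansion gives $\langle\Pi L_u,\Pi L_{u'}\rangle=1+F(\rho)$, where $1+F$ is the series $K^T$ truncated at degree $D$. The two squared norms are $\mathbb EF(\rho)$ and $\mathbb E[\rho F(\rho)]$. The coefficients of $F$ are nonnegative, so both are at most $\mathbb EF(|\rho|)$.

For $|\rho|\le\rho_0$, we have $F(|\rho|)\le e^{\vartheta T\rho^2}-1$. Since $\vartheta T=o(d)$, this part contributes $o(1)$ by (A4).

For larger $|\rho|$, use $D\le\rho_0^2d/(4\log(1/\rho_0))$ to obtain

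$$F(|\rho|)\le\rho_0^{-D}K(\rho_0)^T\le e^{\rho_0^2d/4+o(d)}.$$

This range has probability at most $2e^{-\rho_0^2d/2}$. □

*Proof of Theorem 3.* We first realize $\mathbb P$, up to a vanishing error, as an adversary against a Gaussian design. Let $\omega=\Pr(|z|>Z)\le1/(\lambda Z)$ and $w=\mathbf 1_{|z|\le Z}/(1-\omega)$. Under $\mathbb P$, the design has density

$$\Lambda(G)=\mathbb E_u\prod_iw(\langle g_i,u\rangle)$$

with respect to the Gaussian law. The function $w$ is even and has variance at most $2\omega$. Hence

$$\mathbb E\Lambda^2\le\mathbb E(1+2\omega\rho^2)^T\le\mathbb Ee^{2d\rho^2/Z}\longrightarrow1.$$

Given a Gaussian $G$, let the adversary draw $(u,y)$ from $\mathbb P(\cdot\mid G)$ and take $x^\star=\sigma u$. On the event $\Lambda(G)=0$, which has probability $o(1)$, it takes $u=0$ and $y=0$. Call the resulting law $\mathbb P'$. Then $\mathbb P=\Lambda\mathbb P'$ and $\|\Lambda-1\|_2\to0$.

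(a) Let $A$ have degree at most $D$. We may assume that its local risk is at most $2/Z$. Both $\mathbb P'$ and $\mathbb Q$, with secret $0$ in the latter case, satisfy the local promise. Therefore $\|A\|_{L_2(\mathbb Q)}\le2/Z$ and $\|A\|_{L_2(\mathbb P')}\le4/Z$. Lemma 8 gives

$$\mathbb E_{\mathbb P'}\langle A,u\rangle\le\frac2Z\|\Pi\,\mathbb E_u[uL_u]\|_2+\frac4Z\|\Lambda-1\|_2=o(1/Z).$$

It follows that $\mathbb E_{\mathbb P'}\|A-\sigma u\|^2\ge(1-o(1))\sigma^2$.

The claim about the zero estimator is immediate. For the unrestricted estimator, project the Chebyshev center onto the ball of radius $2/Z$. Its error is always at most $4/Z$, and Theorem 1 applies with probability $1-o(1)$.

(b) Lemma 8 and Cauchy–Schwarz give indistinguishability. Given the estimate $A$, accept if $A\ne0$ and

$$\max_{x\in\Phi(G,y)}\langle x,A/\|A\|\rangle\ge\sqrt\epsilon/Z.$$

Under $\mathbb P$, the estimator succeeds with probability at least $2/3-o(1)$. In that case (3), applied to $\sigma u$, bounds the maximum below by $\sqrt{\epsilon(4-3\epsilon)}/Z$.

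Under $\mathbb Q$, with high probability at least $d\lambda^{6\epsilon}/4$ answers have the form $s_i(1-\epsilon)$. Each imposes $\langle-s_ig_i,x\rangle\le\epsilon$. Given the answers, the vectors $-s_ig_i$ are independent standard Gaussians. Lemma 5 shows that every feasible point has norm at most $(1+o(1))\sqrt{\epsilon/6}/Z$. The test rejects. □

## 5 A matching algorithm

We now prove the upper bounds in Theorem 2. Put $W=\sqrt{2\log T}\ge Z$, and assume $\log T=d^{o(1)}$. The oracle has the following useful property. If an event has probability $\pi\ge T^{-1+a}$, then every query supported on it has error at most $\pi T^{-a/2}$.

**Lemma 9 (Feasibility step).** *Fix $\eta\in(0,1/2]$ and let $T\ge d^{30/\eta}$. Let $H$ be a closed halfspace or all of $\mathbb{R}^d$. For large $d$, a procedure with $O(d^5/\eta^2)$ calls either fails or returns $c\in H$ with $\|c-x^\star\|\le(2+\eta)/W$. It does not fail if $x^\star\in H$.*

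*Proof.* Start from the projection of $0$ onto $H$. At the current point $c$, query the probability $\pi$ of

$$E=\big\{|y-\langle g,c\rangle|>1+\eta/2,\ \|g\|_\infty\le\sqrt d\big\}.$$

Return $c$ if the answer is below $T^{-1+\eta/4}$. This is safe, because $\|c-x^\star\|>(2+\eta)/W$ would imply

$$\pi\ge\Pr\Big(|z|>\frac{2+\eta/2}{2+\eta}W\Big)-de^{-d/2}\ge T^{-1+\eta/3-o(1)}.$$

Otherwise $\pi\ge T^{-1+\eta/5}$. Let $b=\mathbb E[\operatorname{sign}(y-\langle g,c\rangle)\,g\mid E]$. Then $\|b\|\le d$, and (1) gives $\langle b,x^\star-c\rangle\ge\eta/2$. Querying the positive and negative parts of each coordinate produces $\hat b$ with

$$\|\hat b-b\|=O(dT^{-\eta/10})=o(1/d).$$

Move to the projection of $c+\eta\hat b/(16d^2)$ onto $H$.

Suppose $x^\star\in H$. Inductively $\|x^\star-c\|\le d$, so $\langle\hat b,x^\star-c\rangle\ge\eta/4$ and $\|\hat b\|\le2d$. Each step decreases $\|x^\star-c\|^2$ by at least $\eta^2/(64d^2)$. We may therefore declare failure after more than $64d^4/\eta^2$ steps. □

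**Lemma 10 (Amplification).** *Fix a sufficiently small $\epsilon>0$, put $\beta=e^{-1/(1024\epsilon)}$, and let $T\ge d^{7/\epsilon}$. Given $c$, one round of $O(de^{2\beta d})$ calls produces at most $\lceil e^{2\beta d}\rceil$ unit vectors. If $\|x^\star-c\|\ge(2-\epsilon)/W$, then with probability $1-o(1)$ one of them has inner product at least $\epsilon/5$ with $u=(x^\star-c)/\|x^\star-c\|$.*

*Proof.* Let $I=\{y-\langle g,c\rangle\ge1-3\epsilon\}$. By (1), this event occurs whenever $\langle g,u\rangle\ge(1-\epsilon)W$. Hence $\Pr(I)\ge T^{-1+\epsilon}$. Also by (1), on $I$ we have

$$\langle g,u\rangle\ge-t,\qquad t=2\epsilon W.$$

Let $\mu$ be the law of $g$ given $I$. It has no mass below $-t$ in direction $u$. We detect this missing tail with

$$p(z)=\Big(1+\big(\tfrac{z}{5t}-1\big)^2\Big)^k,\qquad k=\lceil15t^2\rceil\le16t^2.$$

The logarithmic derivative of $p$ is at most $-2t$ on $[-t,t]$, at most $0$ on $[t,5t]$, and at most $4t$ everywhere. Its $2k$ roots lie at distance $5t$ from the real line. Consequently

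$$zp(z)-p'(z)\ge t\,p(z)\quad(z\ge-t),\qquad |p^{(j)}(z)|\le(7t)^jp(z)\quad(z\in\mathbb{R}). \tag{5}$$

For $v\in\mathbb C^d$, write $\langle g,v\rangle=\sum_ag_av_a$ and define

$$B(v)=\mathbb E_\mu\big[g\,p(\langle g,v\rangle)-v\,p'(\langle g,v\rangle)\big],\qquad M=\mathbb E_\mu p(\langle g,u\rangle)\ge1.$$

By (5), $\langle B(u),u\rangle\ge tM$.

Let $\Xi=\xi+i\xi'$, where $\xi,\xi'$ are independent with law $N(0,I_d/(\beta d))$. Appendix B proves three estimates:

- (B1) $\|B(u)\|\le8WM$.
- (B2) $\|B(u+\Xi)-B(u)\|\le M$ with probability $1-o(1)$.
- (B3) If $\|v\|\le2/\sqrt\beta$, then $2d$ calls estimate $\Pr(I)\operatorname{Re}B(v)$ with Euclidean error $o(\Pr(I))$.

Call $v$ good if $\|v\|\le2/\sqrt\beta$ and $\|B(v)-B(u)\|\le M$. For a good $v$, the normalized estimate in (B3) has inner product with $u$ at least

$$\frac{t-2}{8W+2}\ge\frac\epsilon5.$$

Since $\|\Xi\|^2\to2/\beta$ in probability, $u+\Xi$ is good with probability at least $1/2$. The likelihood ratio of $u+\Xi$ to $\Xi$ has second moment $e^{\beta d}$. By Cauchy–Schwarz, $\Xi$ itself is good with probability at least $e^{-\beta d}/4$. Draw $\lceil e^{2\beta d}\rceil$ independent copies of $\Xi$, discard those of norm above $2/\sqrt\beta$, and output the normalized nonzero estimates. □

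*Proof of the upper bounds in Theorem 2.* Lemma 9 gives the bound on $N(2+\epsilon)$.

For the main bound, run Lemma 9 with $\eta=\epsilon/64$ and $H=\mathbb{R}^d$ to obtain a point $c_0$. Build a tree rooted at $c_0$. The children of $c$ are the points $c+\epsilon w/(5W)$, where $w$ ranges over the vectors from Lemma 10.

While $\|x^\star-c\|\ge(2-\epsilon)/W$, with high probability some child decreases the squared distance by at least $\epsilon^2/(25W^2)$. The root is within $3/W$ of $x^\star$. Thus the tree of depth $\lceil225/\epsilon^2\rceil$ contains a point within $(2-\epsilon)/W$ of $x^\star$, with probability $1-o(1)$.

To turn this list into one estimate, run Lemma 9 for every node $c\ne c_0$, using

$$H_c=\Big\{x:\ \Big\langle x-c_0,\frac{c-c_0}{\|c-c_0\|}\Big\rangle\ge\frac{\sqrt\epsilon}{W}\Big\}.$$

If some run returns a point $c_1$, output $(c_0+c_1)/2$. The parallelogram identity bounds the squared error by

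$$\frac{(2+\epsilon/64)^2-\epsilon/4}{W^2}\le\frac{(2-\epsilon/32)^2}{W^2}.$$

If every run fails, output $c_0$. Its error is below $(2-\epsilon/2)/W$, since otherwise (3) would place $x^\star$ in $H_c$ for the node nearest to $x^\star$.

The total work is $\exp(O(\beta d/\epsilon^2))$. Replacing $\epsilon$ by $32\epsilon$ proves the bound on $N(2-\epsilon)$.

For the last bound, let $\eta=\epsilon/3$. A cubic grid gives an $(\eta/W)$-net of the ball of radius $3/W$ about $c_0$, with at most $(C/\epsilon)^d$ points. For each net point $a$, query $\Pr(|y-\langle g,a\rangle|>1+\eta)$. Keep $a$ if the answer is at most $2/T$.

The net point nearest to $x^\star$ has true probability at most $1/T$, so it is kept. Every kept point has true probability at most $4/T$. Two kept points therefore satisfy $\Pr(|\langle g,a-a'\rangle|>2+2\eta)\le8/T$, which implies $\|a-a'\|\le(2+2\eta+o(1))/W$. By Jung's theorem, the center of their smallest enclosing ball has error at most $(\sqrt2+\epsilon)/W$. □

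These algorithms make their calls in polynomially many rounds. By Bernstein's inequality, $O_\epsilon(dT)$ fresh samples answer all calls in one round with probability $1-e^{-d}$. They can thus be run on $T\cdot\mathrm{poly}(d)$ independent samples from an admissible law.

## 6 Efficient oblivious designs

The following lemma interpolates between the diameter bound and Jung's bound.

**Lemma 11 (Centers from linear programs).** *Let $\mathcal W$ be a finite set of vectors of norm at most one, with $\max_{w\in\mathcal W}\langle w,u\rangle\ge m>0$ for every unit $u$. Let $x_w$ maximize $\langle w,\cdot\rangle$ over a compact set $\Phi$. The center $c$ of the smallest ball containing the points $x_w$ satisfies*

$$\sup_{x\in\Phi}\|x-c\|\le\frac{\operatorname{diam}\Phi}{\sqrt{1+m^2}}.$$

*Proof.* Let $r$ be the radius of the ball, and fix $x\in\Phi$. For some $w$,

$$m\|x-c\|\le\langle w,x-c\rangle\le\langle w,x_w-c\rangle\le r.$$

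The center is a convex combination $\sum_w\pi_wx_w$ of points on the boundary of the ball. Hence

$$(1+m^2)\|x-c\|^2\le\|x-c\|^2+r^2=\sum_w\pi_w\|x-x_w\|^2\le(\operatorname{diam}\Phi)^2.\qquad\square$$

*Proof of Theorem 4.* Fix $\alpha>0$ and $0<m<m'<\sqrt{1-e^{-2\alpha}}$. Put $b=\lfloor\alpha^{-1}\log\lambda\rfloor$. Then $b\to\infty$ and $b=o(d)$.

By (A1) and (A4), the sphere in $\mathbb{R}^b$ is covered by $(1-m'^2)^{-b/2}e^{o(b)}$ caps of threshold $m'$. Take a grid net of the sphere of mesh $(m'-m)/2$. Run greedy set cover on the net, with caps centered at net points and threshold $(m+m')/2$. Greedy selection loses a factor $O(b)$. It thus finds at most $e^{\alpha b}\le\lambda$ directions that cover the whole sphere at threshold $m$, in time $2^{O(b)}$.

Split the coordinates into $\lceil d/b\rceil$ blocks of size at most $b$. In each block use these directions, multiplied by $\sqrt d$. Project them onto the last block if it is shorter. The design has at most $T$ rows, and each block has feasible diameter at most $2/(m\sqrt d)$.

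Apply Lemma 11 in each block, with a grid net of fixed threshold $m''<1$. This takes $2^{O(b)}=\lambda^{O(1)}$ linear programs per block. The total squared error is at most

$$\Big\lceil\frac db\Big\rceil\frac{4}{m^2d\,(1+m''^2)}=(1+o(1))\,\frac2{Z^2}\cdot\frac{2\alpha}{m^2}\cdot\frac{2}{1+m''^2}.$$

Take $\alpha$ small, $m$ close to its upper limit, and $m''$ close to one. The last two factors are then arbitrarily close to one. □

## 7 Related work and limitations

**Linear reconstruction and optimal recovery.** The reduction to Jung's theorem is from Filmus et al. (2026) and Dewasurendra (2026). Theorem 1 is a benchmark built from known ideas. It combines the latter paper's random-simplex transcript with Šidák's inequality, used as in Gluskin (1989). That every feasible point is within a factor two of optimal is classical (Traub et al., 1988). Eldar et al. (2008) study tractable relaxations of Chebyshev centers. Brieden et al. (2001) approximate radii by optimizing over spherical covers, which is the starting point of Lemma 11. We know of no earlier computational threshold for this reconstruction problem with a random design.

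**Hidden directions.** Moment matching along a hidden direction is the framework of Diakonikolas et al. (2017), developed for single-index models by Damian et al. (2024). The duality in Lemma 6 follows Diakonikolas et al. (2021). The closest construction is the one-sided tail constraint that Diakonikolas et al. (2024) use for reliable learning. Diakonikolas et al. (2026) prove a gap for regression with a fraction of arbitrary responses, a different noise model. The overlap calculation in Lemma 8 is standard (Kunisky et al., 2019). The new part of our lower bound is a feasible segment of almost full diameter, together with the hierarchy of rare answers that gives the exponent $e^{-O(1/\epsilon)}$.

**Algorithms.** Lemma 9 is a perceptron in the statistical-query form of Blum et al. (1998). The field $B$ has the form of the FastICA update (Hyvärinen, 1999), which is also used in non-Gaussian component analysis (Blanchard et al., 2006). Lemma 10 supplies a test polynomial and a complex initialization that work for every admissible noise law.

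**Limitations.** The lower bounds are unconditional within their models. We do not prove hardness for all polynomial-time algorithms, or give a reduction from a standard complexity assumption. The algorithm in Theorem 2 needs oracle access or independent samples, and its analysis assumes $\log T=d^{o(1)}$. Against an adversary who sees the whole design, our only bound for error $(2-\epsilon)/Z$ is time $e^{O(\epsilon d)}$, from Lemma 11. The constants $c$ and $C$ are far apart, and the results are asymptotic.

## 8 Conclusion

For Gaussian measurements with bounded noise, the radius of the feasible set determines the statistical error. Its diameter determines the error of subexponential statistical-query algorithms and of estimators of sublinear degree. In the range of Theorem 2, improving the constant by $\epsilon$ costs $\exp(e^{-\Theta(1/\epsilon)}d)$. A block design has the same statistical accuracy and avoids this cost, so a chosen design can matter for computation even when a random one is statistically optimal.

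## Reproducibility statement

No numerical computation is used. The external facts needed for the proofs are stated in Appendix A.

## References

G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, and K.-R. Müller. In search of non-Gaussian components of a high-dimensional distribution. *Journal of Machine Learning Research*, 7, 2006.

A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22, 1998.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48, 2001.

A. Damian, L. Pillaud-Vivien, J. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. In *COLT*, 2024.

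P. Dewasurendra. The price of obliviousness in noisy linear reconstruction. Manuscript, 2026.

I. Diakonikolas, C. Gao, D. Kane, A. Pensia, and D. Xie. Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228, 2026.

I. Diakonikolas, D. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In *COLT*, 2021.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

I. Diakonikolas, L. Ren, and N. Zarifis. Reliable learning of halfspaces under Gaussian marginals. In *NeurIPS*, 2024.

Y. Eldar, A. Beck, and M. Teboulle. A minimax Chebyshev estimator for bounded error estimation. *IEEE Transactions on Signal Processing*, 56, 2008.

V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64, 2017.

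Y. Filmus, S. Moran, and E. Nesterova. Optimal reconstruction from linear queries. In *COLT*, 2026. arXiv:2605.19625.

E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 64, 1989.

A. Hyvärinen. Fast and robust fixed-point algorithms for independent component analysis. *IEEE Transactions on Neural Networks*, 10, 1999.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

H. Jung. Über die kleinste Kugel, die eine räumliche Figur einschließt. *Journal für die reine und angewandte Mathematik*, 123, 1901.

D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62, 1967.

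J. Traub, G. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

## A Standard facts

**(A1) Halfspace nets** (Blumer et al., 1989). There is an absolute $C$ such that, for any probability measure on $\mathbb{R}^d$ and $\pi\le1/2$, a sample of size at least $Cd\pi^{-1}\log(1/\pi)$ meets every closed halfspace of measure at least $\pi$, with probability at least $1-e^{-d}$.

**(A2) Gaussian tails.** For $a>0$, $\Pr(|z|>a)\le\min\{1,1/a\}e^{-a^2/2}$. As $a\to\infty$, $\Pr(z>a)=e^{-(1+o(1))a^2/2}$.

**(A3) Hypercontractivity** (Janson, 1997, Chapter 5). For $0\le\rho\le1$, the Hermite coefficients of $f$ satisfy $\sum_i\rho^i\hat f(i)^2\le\|f\|_{1+\rho}^2$. A polynomial of degree $k$ in Gaussian variables satisfies $\|p\|_r\le(r-1)^{k/2}\|p\|_2$ for $r\ge2$.

**(A4) Spherical overlaps.** If $\rho$ is a coordinate of a uniform unit vector, then $\mathbb E\rho^{2j}\le(2j-1)!!\,d^{-j}$. Consequently $\mathbb Ee^{b\rho^2}\le(1-2b/d)^{-1/2}$ for $0\le b<d/2$, and $\Pr(|\rho|>a)\le2e^{-a^2d/2}$. For fixed $m\in(0,1)$, $\Pr(\rho\ge m)=(1-m^2)^{d/2}e^{o(d)}$.

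**(A5) Šidák's inequality** (Šidák, 1967). Centered jointly Gaussian variables satisfy $\Pr(|X_i|\le a_i\text{ for all }i)\ge\prod_i\Pr(|X_i|\le a_i)$.

**(A6) Jung's theorem** (Jung, 1901). A bounded subset of $\mathbb{R}^d$ has circumradius at most its diameter divided by $\sqrt2$.

## B Details for the amplification lemma

We use the notation of Lemma 10 and write $z=\langle g,u\rangle$. The numbers $\epsilon,\beta$ are fixed, while $t,W=d^{o(1)}$ and $2k\le256\epsilon^2\log T$. For complex $a$, the factorization of $p$ gives

$$\max\Big\{|p(a)|,\ \frac{|p'(a)|}{7t}\Big\}\le\Big(2+\frac{|a|}{5t}\Big)^{2k}. \tag{6}$$

### B.1 Size of the field

Let $\tilde\mu=p(z)\mu/M$, and let $h$ be its density with respect to $\gamma$. Since $\Pr(I)\ge1/T$ and $M\ge1$, we have $h\le Tp(z)$. By (6) and $\|z\|_{4k}\le\sqrt{4k}\le8t$, we have $\|p\|_2\le4^{2k}\le T$ for small $\epsilon$. Thus $\|h\|_1=1$ and $\|h\|_2\le T^2$.

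Put $r=W^2=2\log T$. Interpolation gives $\|h\|_{r/(r-1)}\le T^{4/r}=e^2$. Hölder's inequality then gives

$$\mathbb E_{\tilde\mu}|f|\le e^2\|f\|_{L_r(\gamma)},\qquad \mathbb E_{\tilde\mu\otimes\tilde\mu}|f|\le e^4\|f\|_{L_r(\gamma\otimes\gamma)}. \tag{7}$$

Apply (7) to unit linear functionals and use (5). This yields $\|B(u)\|\le M(e^2W+7t)\le8WM$, which is (B1).

### B.2 Stability under the complex perturbation

Put $\chi=\langle g,\Xi\rangle$. Then

$$B(u+\Xi)-B(u)=E_1-(u+\Xi)E_2+S\Xi,$$

where

$$E_1=\mathbb E_\mu\big[g\,(p(z+\chi)-p(z)-p'(z)\chi)\big],\qquad E_2=\mathbb E_\mu[p'(z+\chi)-p'(z)],$$

$$S=\mathbb E_\mu\big[p'(z)(gg^\top-I_d)\big].$$

Let $\nu=1/(\beta d)$. For fixed $g,g'$, the variables $\chi$ and $\chi'=\langle g',\Xi\rangle$ are circular complex Gaussians. Hence

$$\mathbb E_\Xi\big[\chi^j\overline{\chi'}^{\,l}\big]=\mathbf 1_{j=l}\,j!\,(2\nu\langle g,g'\rangle)^j.$$

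Write $Y=|\langle g,g'\rangle|$ and $X=2\nu(7t)^2Y$. Expand $p$ and $p'$ in Taylor series and use (5). We obtain

$$\mathbb E_\Xi\|E_1\|^2\le M^2\,\mathbb E_{\tilde\mu\otimes\tilde\mu}[YX^2e^X],\qquad \mathbb E_\Xi|E_2|^2\le(7tM)^2\,\mathbb E_{\tilde\mu\otimes\tilde\mu}[Xe^X].$$

Under $\gamma\otimes\gamma$, we have $\mathbb Ee^{Y/\sqrt d}\le2(1-1/d)^{-d/2}\le4$. Thus $\|Y\|_{6r}\le Cr\sqrt d=d^{1/2+o(1)}$. Since $X=d^{-1+o(1)}Y$, we also have $\|e^X\|_{2r}\le4$ for large $d$. By (7) and Hölder's inequality, both displayed expectations over $\Xi$ are at most $M^2d^{-1/2+o(1)}$.

For a symmetric matrix $A$ of Frobenius norm one, (A3) gives $\|g^\top Ag-\operatorname{tr}A\|_r\le\sqrt2\,r$. Testing $S$ against such matrices, (5) and (7) give $\|S\|_F\le CtrM$. Therefore

$$\mathbb E\|S\Xi\|^2=2\nu\|S\|_F^2\le M^2d^{-1+o(1)}.$$

Finally, $\|u+\Xi\|\le2/\sqrt\beta$ with probability $1-o(1)$. Markov's inequality proves (B2).

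### B.3 Oracle accuracy

Fix $v$ with $\|v\|\le2/\sqrt\beta$, and let $F(g)=g\,p(\langle g,v\rangle)-v\,p'(\langle g,v\rangle)$. Define

$$\Omega=\big\{|\langle g,v\rangle|\le4W\|v\|,\ \|g\|\le2\sqrt d\big\}.$$

Gaussian tail bounds give $\gamma(\Omega^c)\le3T^{-16}$.

For sufficiently small $\epsilon$, we have $2+4W\|v\|/(5t)\le1/\beta$. Our choice of $\beta$ gives

$$\beta^{-2k}\le T^{256\epsilon^2\log(1/\beta)}=T^{\epsilon/4}.$$

By (6), $\|F\|\le dT^{\epsilon/4}$ on $\Omega$. The same bound holds for the $L_2(\gamma)$ norm of $F$, because

$$\|\langle g,v\rangle\|_{8k}\le\sqrt{8k}\,\|v\|\le4W\|v\|,\qquad (\mathbb E\|g\|^4)^{1/4}\le2\sqrt d.$$

Since $\mu\le T\gamma$, Cauchy–Schwarz gives $\mathbb E_\mu[\|F\|;\Omega^c]=o(1)$.

Query the positive and negative parts of each coordinate of

$$\frac{\mathbf 1_I\mathbf 1_\Omega\operatorname{Re}F}{dT^{\epsilon/4}}.$$

Each answer has error at most $\Pr(I)T^{-\epsilon/2}$. After rescaling, the total Euclidean error is at most $2d^{3/2}T^{-\epsilon/4}\Pr(I)$. This is $o(\Pr(I))$ because $T\ge d^{7/\epsilon}$, which proves (B3).
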